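# On Equilibrium Pricing with Logarithmic Utilities in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium computation in Fisher markets, Arrow-Debreu markets, and mixed markets in which consumers may keep money, all with additively separable utilities. For the non-homogeneous utilities $\sum_j a_{ij}\log(x_{ij}+b_{ij})$, and more generally for continuously differentiable concave utilities made of such logarithmic pieces and linear pieces, we compute an exact equilibrium in strongly polynomial time whenever one exists. For the wider class in which $x\,u'_{ij}(x)$ is nondecreasing, we compute prices within a factor $1+\epsilon$ of exact equilibrium prices. This second algorithm works in real arithmetic with unit-cost evaluation of inverse marginal utilities, and its operation count is only doubly logarithmic in the magnitude of the data. Both algorithms reduce the problem to a sequence of linear exchange markets.

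*Mathematics subject classification:* 90C27, 90C25, 91B50

*Key words:* Competitive economy equilibrium, Non-homogeneous utility, Strongly polynomial algorithm

## 1. Introduction

In an exchange economy, consumers sell their endowments and buy the best bundles they can afford. Arrow and Debreu [2] proved that, under mild assumptions, some prices make these choices clear every market. Fisher's model is the special case in which the consumers bring only money. For linear utilities, convex programs lead to polynomial-time algorithms in both models; see Eisenberg and Gale [11], Jain [17] and Ye [22].

Chen, Ye and Zhang [5] carried convex optimization further in two directions. They treated a mixed market, in which consumers with homogeneous utilities may keep part of their money. They also treated the Fisher and Arrow-Debreu markets with the non-homogeneous utilities

$$u_i(\boldsymbol x_i)=\sum_j a_{ij}(x_{ij}+b_{ij})^{d_{ij}}\qquad\text{or}\qquad u_i(\boldsymbol x_i)=\sum_j a_{ij}\log(x_{ij}+b_{ij}), \tag{1.1}$$

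where $a_{ij},b_{ij}\ge0$ and $0<d_{ij}\le1$. The second form is the Shannon capacity used in spectrum markets. For this form, Chen, Deng, Sun and Yao [6] had solved Fisher markets in polynomial time when the number of buyers or of goods is fixed, and Huang [16] gave a finite algorithm. The general methods for gross substitutes [4,8] also apply to (1.1). The polynomial bounds in all this work depend polynomially on the bit-length $L$ of the data.

An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input numbers, and all numbers it produces have length polynomial in the input length. Such algorithms are known for the following markets:

- Cobb-Douglas exchange markets (Eaves [10]);
- linear Fisher markets (Orlin [18]);
- Fisher markets with spending constraints (Végh [21]);
- linear exchange markets (Garg and Végh [14]);
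- the Arctic auction, a mixed market with linear utilities (Garg, Taherijam and Vazirani [13]; Baldwin, Klemperer and Lock [3]).

To our knowledge, none was known for the logarithmic form in (1.1), even in the Fisher market. The convex systems in [5] are nonlinear, so the strongly polynomial linear programming algorithm announced in [24] does not apply to them directly. We do not use it.

We prove two results for the Arrow-Debreu, Fisher and mixed markets with separable utilities.

1. Suppose the utilities are *piecewise logarithmic* (Definition 2.1), with rational data. Then a strongly polynomial algorithm decides whether an equilibrium exists and computes one exactly (Theorem 4.1 and Corollary 4.1). The class contains the second form in (1.1), linear and Cobb-Douglas utilities, and sums that mix these terms.
2. Suppose only that each term is concave and continuously differentiable, with $u'_{ij}>0$ and $x\,u'_{ij}(x)$ nondecreasing. This covers all of (1.1). Then prices within a factor $1+\epsilon$ of exact equilibrium prices can be computed (Theorem 3.1). For (1.1), with $m$ consumers and $n$ goods, this takes $\mathrm{poly}(m,n)\log(L/\epsilon)$ real operations, counting the evaluation of a power as one operation.

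The first result is the main one. It removes $L$ from the operation count in Theorems 4.1 and 4.2 of [5] for logarithmic utilities, and it admits these non-homogeneous utilities in the mixed market. Exact rational output is impossible for the first form in (1.1): a single consumer with utility $\sqrt{x_1+1}+x_2$ forces the price ratio $1/\sqrt8$. We make no claim about non-separable utilities, and we have not tried to make the polynomials small.

We write the equilibrium conditions as a flow problem with one monotone function on each arc. When these are step functions, the problem is a linear exchange market, which [14] solves. A proximity lemma shows that a few well-placed steps suffice to improve the accuracy. To reach an exact solution, we replace each function by its steepest remaining piece and solve a linear system. Either this gives an equilibrium, or its error tells us at what accuracy another breakpoint can be discarded.

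Several ideas come from earlier work. Fixing structure by proximity is due to Tardos [20], and the successive refinement of piecewise-linear approximations appears in Hochbaum and Shanthikumar [15]. Solving a trial system and measuring its error follows Végh [21], although our flows are not functions of potential differences and so are not his quadratic flows. The comparison of level sets is classical for gross substitutes [1] and is also used in [14]. Our step functions resemble the spending constraints of [9]. Linear exchange markets serve as a subroutine for a different flow problem in [23].

Two positive numbers are *within a factor* $\kappa$ if their ratio lies in $[1/\kappa,\kappa]$. A *circulation* is a nonnegative flow that is conserved at every node. We use the standard strongly polynomial algorithms for maximum flows, shortest paths and linear equations [19].

## 2. The Fisher, Arrow-Debreu and Mixed Markets

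There is a set $C$ of $m$ consumers and a set $P$ of $n$ goods, with one unit of each good. Consumer $i$ wants the goods in a nonempty set $P_i$, and every good is wanted by someone. Her utility is $u_i(\boldsymbol x_i)=\sum_{j\in P_i}u_{ij}(x_{ij})$.

**Definition 2.1.** A function $u$ on $(0,\infty)$ is *admissible* if it is concave and continuously differentiable, $u'>0$, and $x\,u'(x)$ is nondecreasing. It is *piecewise logarithmic* if $1/u'$ is positive, continuous, and consists of finitely many linear pieces $\alpha x+\gamma$ with $\alpha,\gamma\ge0$. The values $u(0)$ and $u'(0)$ are defined as limits and may be infinite.

On each piece, a piecewise logarithmic function has the form $a\log(x+b)$ or $ax$, up to a constant. It is admissible, and it is specified by its knots and the pairs $(\alpha,\gamma)$. Every nonzero term in (1.1) is admissible. Some condition such as the continuity of $u'$ is needed, since separable piecewise-linear concave utilities make the problem PPAD-hard [7].

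In the *Arrow-Debreu market*, consumer $i$ owns a nonzero bundle $\boldsymbol w_i\ge\boldsymbol 0$, where $\sum_i w_{ij}=1$ for all $j$. At prices $\boldsymbol p$ she solves

$$\text{maximize } u_i(\boldsymbol x_i)\quad\text{subject to}\quad \boldsymbol p^T\boldsymbol x_i\le\boldsymbol p^T\boldsymbol w_i,\quad \boldsymbol x_i\ge\boldsymbol 0. \tag{2.1}$$

An *equilibrium* consists of positive prices and optimal bundles with $\sum_i x_{ij}=1$ for all $j$.

### 2.1. Consumers who bring money

In the *mixed market* of [5], consumer $i$ has a budget $w_i>0$. She maximizes $u_i(\boldsymbol x_i,s_i)$ subject to $\boldsymbol p^T\boldsymbol x_i+s_i\le w_i$, where $s_i\ge0$ is the money she keeps. We assume that $u_i$ is separable in the goods and the money. The *Fisher market* is the case in which no consumer wants money.

Both are Arrow-Debreu markets, as in [3,5]. Treat money as a good, owned by the consumers, and add a producer who owns all other goods and has linear utility for money alone. After prices are divided by the price of money, the equilibria of the two markets correspond. Changing the unit of money so that its supply is one preserves both classes in Definition 2.1. We therefore work with the Arrow-Debreu market.

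### 2.2. Necessary and sufficient condition for an equilibrium

A *network* is a directed graph $(V,E)$ without loops, with $N$ nodes and $M$ arcs. Each arc $e$ has a nonincreasing *rate function* $\psi_e:(0,\infty)\to[0,\infty)$ that equals a positive constant $c_e$ near $0$. Write $\psi_e^+(r)$ for its left limit and $\psi_e^-(r)$ for its right limit at $r$. Then

$$\psi_e^-(r)\le\psi_e^+(r),\qquad\text{and}\qquad \psi_e^+(r')\le\psi_e^-(r)\ \text{ if } r<r'.$$

Put $z_e=\sup\{r:\psi_e(r)>0\}\in(0,\infty]$.

A *potential* is a positive vector $\pi$ indexed by $V$. For an arc $e=(k,l)$, put $r_e(\pi)=\pi_l/\pi_k$. For $\kappa\ge1$, we call $\pi$ *$\kappa$-balanced* if some circulation $f$ satisfies

$$\kappa^{-1}\pi_k\,\psi_e^-\big(\kappa\,r_e(\pi)\big)\ \le\ f_e\ \le\ \kappa\,\pi_k\,\psi_e^+\big(r_e(\pi)/\kappa\big)\qquad\forall e=(k,l). \tag{2.2}$$

The condition becomes weaker as $\kappa$ grows. For $\kappa=1$ we call $\pi$ *balanced* and $(\pi,f)$ a *balanced pair*. In that case (2.2) allows $f_e=0$ exactly when $r_e(\pi)\ge z_e$, and $f_e>0$ requires $r_e(\pi)\le z_e$.

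A network is *piecewise linear* if each $\psi_e$ is locally affine except at finitely many points, its *breakpoints*. Jumps are allowed. If $z_e$ is finite, it is then the largest breakpoint of $e$.

We now attach a network to a market with admissible utilities. On $[1,\infty)$, replace $u_{ij}$ by $u_{ij}(1)+u'_{ij}(1)\log x$. The new function is admissible and has the same derivative on $[0,1]$. For $r>0$ let

$$X_{ij}(r)=\{x\ge0:\ u'_{ij}(x)\le r,\text{ with equality if }x>0\}.$$

Since $u'_{ij}$ is continuous and tends to $0$, this is a nonempty compact interval. The correspondence $X_{ij}$ is locally bounded and has a closed graph.

If $r<r'$, $x\in X_{ij}(r)$ and $x'\in X_{ij}(r')$, then $x\ge x'$. Since $x\,u'_{ij}(x)$ is nondecreasing, also $rx\ge r'x'$. Hence there is a nonincreasing function $\psi_{ij}$ with

$$r\,X_{ij}(r)=[\psi_{ij}^-(r),\psi_{ij}^+(r)].$$

It equals $u'_{ij}(1)$ for $r<u'_{ij}(1)$, and $z_{ij}=u'_{ij}(0)$.

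The *market network* has node set $C\cup P$. It has an arc $(i,j)$ with rate function $\psi_{ij}$ for each $j\in P_i$. It has an arc $(j,i)$ with constant rate $w_{ij}$ for each $w_{ij}>0$.

**Lemma 2.1.** *The equilibria are exactly the pairs $p_j=\pi_j$, $x_{ij}=f_{ij}/\pi_j$ obtained from balanced pairs $(\pi,f)$ of the market network, with $x_{ij}=0$ for $j\notin P_i$. If the utilities are piecewise logarithmic, the network is piecewise linear, and a function $u_{ij}$ with $q$ pieces gives at most $q+1$ breakpoints.*

*Proof.* At positive prices every income is positive. By the optimality conditions of (2.1), a bundle with all $x_{ij}\le1$ is optimal if and only if it spends the whole income on $P_i$ and, for some $\pi_i>0$,

$$x_{ij}\in X_{ij}(p_j/\pi_i)\qquad\forall j\in P_i.$$

Here $1/\pi_i$ is the multiplier of the budget constraint. For $f_{ij}=p_jx_{ij}$, this is (2.2) with $\kappa=1$ on the arc $(i,j)$. On the arc $(j,i)$, (2.2) prescribes the flow $w_{ij}p_j$. Conservation at $i$ is the budget equation. Conservation at $j$ says $\sum_i x_{ij}=1$, which also gives $x_{ij}\le1$.

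A piece $1/u'=\alpha x+\gamma$ with $\alpha>0$ gives $\psi(r)=(1-\gamma r)/\alpha$. A piece with $\alpha=0$ gives a jump at $r=1/\gamma$. The breakpoints are among the values of $u'$ at $0$, at $1$ and at the knots. □

## 3. Approximation by Linear Markets

### 3.1. Proximity

For two potentials, put $h=\pi'/\pi$ coordinatewise and $D(\pi,\pi')=\max_k h_k/\min_k h_k$. Then $r_e(\pi)$ and $r_e(\pi')$ are within a factor $D(\pi,\pi')$ for every arc $e$.

**Lemma 3.1.** *Let $(\pi^*,f^*)$ be a balanced pair, $\pi$ a potential, and $h=\pi^*/\pi$.*

(a) *$\pi$ is $D(\pi,\pi^*)$-balanced.*

(b) *Let $\pi$ be $\kappa$-balanced with circulation $f$. Let $S$ be a nonempty proper subset of $V$ with $\min_S h>\kappa^2\max_{V\setminus S}h$. Then $f$ and $f^*$ vanish on all arcs that enter or leave $S$.*

(c) *If $\pi$ is $\kappa$-balanced, some balanced $\pi^\circ$ has $D(\pi,\pi^\circ)\le\kappa^{2N-2}$.*

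*Proof.* Write $r_e=r_e(\pi)$ and $r_e^*=r_e(\pi^*)$.

(a) Put $D=D(\pi,\pi^*)$ and scale $(\pi^*,f^*)$ so that $1\le h\le D$. Since $r_e/D\le r_e^*\le Dr_e$, the circulation $f^*$ satisfies (2.2) for $\pi$ with $\kappa=D$.

(b) Put $\sigma=\min_S h$ and $\sigma'=\max_{V\setminus S}h$. An arc $e=(k,l)$ leaving $S$ has $r_e^*<r_e/\kappa$, so

$$f_e^*\ge\sigma\pi_k\psi_e^-(r_e^*)\ge\sigma\pi_k\psi_e^+(r_e/\kappa)\ge\sigma f_e/\kappa.$$

An arc $e=(k,l)$ entering $S$ has $r_e^*>\kappa r_e$, so

$$f_e^*\le\sigma'\pi_k\psi_e^+(r_e^*)\le\sigma'\pi_k\psi_e^-(\kappa r_e)\le\sigma'\kappa f_e.$$

Let $F$ and $F^*$ be the amounts of $f$ and $f^*$ that leave $S$. The same amounts enter $S$. Hence $\sigma F/\kappa\le F^*\le\sigma'\kappa F$, which forces $F=F^*=0$.

(c) Suppose two consecutive values of $h$ have ratio greater than $\kappa^2$, and let $S$ be the set of nodes above this gap. Multiply $\pi^*$ on $S$, and $f^*$ inside $S$, by the factor that reduces the ratio to $\kappa^2$. By (b), $f^*$ remains a circulation.

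Zero flow is still allowed on an arc leaving $S$, because $r_e^*$ has increased. On an arc entering $S$, the equality $f_e=0$ gives $\kappa r_e\ge z_e$, and the new value of $r_e^*$ is at least $\kappa^2r_e$. So the new pair is balanced. Repeating this at each of the at most $N-1$ gaps gives $\pi^\circ$. □

**Corollary 3.1.** *If $f_e>0$ in some balanced pair, then $r_e(\pi)$ is the same for all balanced $\pi$. For every arc $e$, the truncated ratio*

$$\rho_e=\min\{r_e(\pi),z_e\}$$

*is the same for all balanced $\pi$.*

*Proof.* If two balanced potentials give different ratios on $e$, then $e$ crosses a level set of their quotient. Lemma 3.1(b) with $\kappa=1$ shows that $e$ carries no flow in either pair. For the second claim, note that $r_e(\pi)<z_e$ forces $f_e>0$. □

### 3.2. Step functions and linear markets

We use the following theorem of Garg and Végh [14], whose existence part is due to Gale [12].

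**Proposition 3.1.** *Consider an exchange market with linear utilities in which each trader owns one unit of her own good. Draw an arc from each trader to the owner of every good she values positively. If this graph is strongly connected, an equilibrium with positive prices exists, and a strongly polynomial algorithm computes one.*

The algorithm uses only arithmetic operations and comparisons, so it can also be run in real arithmetic.

Given a finite set $\Gamma_e\subset(0,\infty)$ for each arc, define the *staircase network* by

$$\tilde\psi_e(r)=\psi_e^-(g),\qquad g=\text{the largest point of }\Gamma_e\text{ smaller than }r,$$

with $\tilde\psi_e(r)=c_e$ if there is no such point. We have $\tilde\psi_e^\pm\ge\psi_e^\pm$, and $\tilde\psi_e^-(g)=\psi_e^-(g)$ for $g\in\Gamma_e$. Moreover, for $\lambda>1$,

$$\tilde\psi_e^+(r)\le\psi_e^+(r/\lambda)\qquad\text{whenever }\Gamma_e\text{ meets }[r/\lambda,r). \tag{3.1}$$

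From now on, a strongly connected network is understood to have $N\ge2$.

**Lemma 3.2.** *A strongly connected staircase network has a balanced pair. One is obtained by solving a single market of the kind in Proposition 3.1, with at most $M+\sum_e|\Gamma_e|$ traders.*

*Proof.* Introduce one commodity for each node. For an arc $e=(k,l)$, write

$$\tilde\psi_e(r)=d_\infty+\sum_g d_g\,\mathbf 1[r\le g],$$

where $d_\infty\ge0$, and $g$ runs over the jumps, so that $d_g>0$. For each jump, create a trader who owns $d_g$ units of $k$ and has utility $y_k+g\,y_l$. If $d_\infty>0$, create a trader who owns $d_\infty$ units of $k$ and wants only $l$. Since $c_e>0$, every arc has at least one trader.

Regard each trader's endowment as a separate good, valued according to the commodity it contains. The graph in Proposition 3.1 is then strongly connected. In an equilibrium, all lots of commodity $k$ have the same unit price $\pi_k$, because a more expensive lot would not be sold.

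The trader of the jump $g$ spends her income $d_g\pi_k$ on $l$ if $r_e(\pi)<g$, and on $k$ if $r_e(\pi)>g$. In case of equality she splits it between the two. So the total amount $f_e$ that the traders of $e$ spend on $l$ lies between $\pi_k\tilde\psi_e^-(r_e(\pi))$ and $\pi_k\tilde\psi_e^+(r_e(\pi))$.

The income of the owners of $k$ equals their spending on $k$ plus the flow out of $k$. By market clearing, it also equals their spending on $k$ plus the flow into $k$. Hence $f$ is a circulation. □

**Lemma 3.3.** *Choose $U\ge1$ so that each $\psi_e$ equals $c_e\in[1/U,U]$ on $(0,1/U)$.*

(a) *A strongly connected network has a balanced potential, and every balanced $\pi$ satisfies $\max_k\pi_k/\min_k\pi_k\le(MU^2)^{N-1}$.*

(b) *An arbitrary network has a balanced potential if and only if $z_e<\infty$ for every arc joining two different strong components.*

*Proof.* (a) Suppose two consecutive values $\sigma>\sigma'$ of a balanced $\pi$ have ratio greater than $MU^2$. Some arc leaves $S=\{k:\pi_k\ge\sigma\}$, and it carries at least $\sigma/U$. The flow into $S$ is at most $MU\sigma'<\sigma/U$, a contradiction. This proves the bound. The same bound holds for every staircase network, with the same $U$.

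For $\lambda>1$, let each $\Gamma_e$ consist of the powers of $\lambda$ in $[R^{-1}/\lambda,R]$, where $R=(MU^2)^N$. Lemma 3.2 gives a balanced pair of the staircase network, which we normalize by $\min_k\pi_k=1$. By the bound and (3.1), it is $\lambda$-balanced in the given network. These pairs stay bounded as $\lambda\downarrow1$. A limit point is balanced, because $\psi_e^+$ is upper semicontinuous and $\psi_e^-$ is lower semicontinuous.

(b) A circulation vanishes on arcs between strong components, which requires $z_e<\infty$. Conversely, take a balanced potential on each component, with any value on a single node. Scale the components in topological order so that $r_e\ge z_e$ on all arcs between them. □

### 3.3. Refining the steps

**Lemma 3.4.** *Let the network be strongly connected and $\lambda>1$. For each arc, let $y_e$ be within a factor $\lambda^{4N}$ of $\rho_e$. Let $\Gamma_e$ consist of the points $y_e\lambda^\nu$ for integers $|\nu|\le6N$, together with $z_e$ if it is finite. Then every balanced potential of the staircase network is $\lambda$-balanced in the given network.*

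*Proof.* The geometric grid spans the interval $[\rho_e\lambda^{-2N},\rho_e\lambda^{2N}]$. The staircase network has the same numbers $z_e$.

Let $(\pi^*,f^*)$ be balanced in the given network, with ratios $r_e^*$. We claim that $\pi^*$ is $\lambda$-balanced in the staircase network. The upper bound in (2.2) holds because $\tilde\psi_e^+\ge\psi_e^+$. For the lower bound it suffices to show

$$\tilde\psi_e^-(\lambda r_e^*)\le\psi_e^-(r_e^*).$$

If $r_e^*\ge z_e$, both sides vanish. Otherwise $r_e^*=\rho_e$, and there is a grid point $g\in[r_e^*,\lambda r_e^*]$. Then $\tilde\psi_e^-(\lambda r_e^*)\le\tilde\psi_e^-(g)=\psi_e^-(g)\le\psi_e^-(r_e^*)$.

Now apply Lemma 3.1(c) to the staircase network. It shows that the truncated ratios $\tilde\rho_e$ of that network are within a factor $\lambda^{2N-2}$ of $\rho_e$.

Let $(\tilde\pi,\tilde f)$ be any balanced pair of the staircase network. It satisfies the lower bounds (2.2) of the given network, since $\tilde\psi_e^-\ge\psi_e^-$. The upper bound is trivial if $\tilde f_e=0$. If $\tilde f_e>0$, then $r_e(\tilde\pi)=\tilde\rho_e$. The grid meets $[\tilde\rho_e/\lambda,\tilde\rho_e)$, so the upper bound follows from (3.1). □

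**Lemma 3.5.** *Let the network be strongly connected, $\kappa>1$, and $t\ge1$ an integer. From a $\kappa^{2^t}$-balanced potential $\pi^0$, one obtains a $\kappa$-balanced potential by solving $t$ linear markets with $\mathcal O(MN)$ traders each. Every grid point used on an arc $e$ is either $z_e$ or of the form $\min\{r_e(\pi^0),z_e\}\,\kappa^\nu$ with an integer $|\nu|=\mathcal O(N2^t)$.*

*Proof.* Run through $\lambda=\kappa^{2^{t-1}},\dots,\kappa^2,\kappa$. At the start of the round for $\lambda$ we have a $\lambda^2$-balanced potential $\pi$. By Lemma 3.1(c), the number $y'_e=\min\{r_e(\pi),z_e\}$ is within a factor $\lambda^{4N-4}$ of $\rho_e$.

In the first round, take $y_e=y'_e$. In a later round, the previous value of $y_e$ is within a factor $\lambda^{8N}$ of $\rho_e$, and so within a factor $\lambda^{12N}$ of $y'_e$. Multiply it by a power $\lambda^\nu$, $|\nu|\le12N$, that brings it within a factor $\lambda$ of $y'_e$.

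In both cases $y_e$ is within a factor $\lambda^{4N}$ of $\rho_e$, so Lemmas 3.2 and 3.4 give a $\lambda$-balanced potential. Summing the exponents over the rounds gives the last claim. □

**Theorem 3.1.** *Consider an Arrow-Debreu market with admissible $u_{ij}$. Let $U\ge4$ be such that all $u'_{ij}(1)$ and all positive $w_{ij}$ lie in $[1/U,U]$. Work in real arithmetic, with $u'_{ij}(0)$ and $u'_{ij}(1)$ given, and with $\min\{x\ge0:u'_{ij}(x)\le r\}$ evaluated at unit cost for $r\ge u'_{ij}(1)$. For $0<\epsilon\le1$, using*

$$\mathrm{poly}(m,n)\,\log\frac{\log U}{\epsilon}$$

*operations, one can decide whether an equilibrium exists and, if so, compute $\boldsymbol p$ such that $\boldsymbol p\le\boldsymbol p^*\le(1+\epsilon)\boldsymbol p$ for some exact equilibrium price vector $\boldsymbol p^*$.*

*Proof.* Lemmas 2.1 and 3.3(b) decide existence. Each value $\psi_{ij}^-(g)$ needs at most one of the stated evaluations.

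On a strong component with at least two nodes, the all-ones potential is $(MU^2)^N$-balanced by Lemmas 3.3(a) and 3.1(a). Apply Lemma 3.5 with $\kappa=1+\epsilon/(4N)$. We can take $t=\mathcal O(\log(N\log U/\epsilon))$.

Since $\kappa^{2N}\le1+\epsilon$, Lemma 3.1(c) shows that the result $\pi$ satisfies $\pi\le\pi^*\le(1+\epsilon)\pi$ for some balanced potential $\pi^*$ of the component. On a single node take $\pi=\pi^*=1$.

Scale the components in topological order so that $r_e(\pi)\ge2z_e$ on the arcs between them, and scale $\pi^*$ in the same way. Then $r_e(\pi^*)\ge z_e$ on these arcs, so $\pi^*$ is balanced in the whole network. □

For the utilities (1.1) we have $\log U=\mathcal O(L)$, and each evaluation needs at most one power. By Section 2.1, the theorem also gives Fisher and mixed market prices within a factor $1+\epsilon$ of equilibrium prices. It bounds the number of operations, not the length of the numbers.

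## 4. The Markets with Piecewise Logarithmic Utilities

In this section, networks are piecewise linear with rational data, and $B$ denotes the total number of breakpoints.

### 4.1. A starting point and a measure of error

**Lemma 4.1.** *In a strongly connected network, a $2$-balanced potential is obtained from one linear market with at most $M+B$ traders.*

*Proof.* Apply Lemma 3.2 with $\Gamma_e$ the set of breakpoints of $e$. Since $\tilde\psi_e^-\ge\psi_e^-$, it suffices to show $\tilde\psi_e^+(r)\le2\psi_e^+(r/2)$ for all $r$.

This is clear if no breakpoint lies below $r$. Otherwise let $g$ be the largest one. If $g\ge r/2$, use (3.1). If $g<r/2$, write $\psi_e(x)=a-bx$ on $(g,r)$. Then $b\ge0$ and $a-br\ge0$, so

$$2\psi_e^+(r/2)=2a-br\ge a\ge a-bg=\tilde\psi_e^+(r).\qquad\square$$

**Lemma 4.2.** *Given a rational potential $\pi$, one can in strongly polynomial time either find a circulation showing that $\pi$ is balanced, or find $\eta\in(0,\frac12]$ such that*

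- *$\pi$ is not $(1+\eta/(2M))$-balanced, and*
- *if $\eta<\frac12$, then $\pi$ is $(1+2\eta)$-balanced.*

*Proof.* Write $r_e=r_e(\pi)$. Call $\epsilon\in[0,\frac12]$ *feasible* if some circulation lies between the bounds

$$\underline f_e(\epsilon)=(1-\epsilon)\pi_k\,\psi_e^-\Big(\frac{r_e}{1-\epsilon}\Big),\qquad \overline f_e(\epsilon)=(1+\epsilon)\pi_k\,\psi_e^+\Big(\frac{r_e}{1+\epsilon}\Big).$$

Feasibility is monotone in $\epsilon$ and is tested by one maximum flow. If $\pi$ is $(1+\epsilon)$-balanced, then $\epsilon$ is feasible. If $\epsilon$ is feasible, then $\pi$ is $(1+2\epsilon)$-balanced.

If $0$ is feasible, we are done. If $\frac12$ is infeasible, return $\eta=\frac12$. Otherwise test all values of $\epsilon$ in $(0,\frac12)$ at which some $r_e/(1\pm\epsilon)$ is a breakpoint of $e$. Among these values, together with $0$ and $\frac12$, let $\epsilon_0$ be the last infeasible one and $\epsilon_1$ the next one. All the bounds are right-continuous in $\epsilon$, and they are affine on $[\epsilon_0,\epsilon_1)$.

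For $S\subset V$ put

$$\Delta(S)=\sum_{e\text{ enters }S}\underline f_e(\epsilon_0)-\sum_{e\text{ leaves }S}\overline f_e(\epsilon_0).$$

Consider the absolute slopes on $[\epsilon_0,\epsilon_1)$ of the bounds in this expression. Let $\mu(S)$ be their maximum and $\bar\mu(S)$ their sum, so that $\mu(S)\le\bar\mu(S)\le M\mu(S)$. By Hoffman's circulation theorem [19], for $0\le\tau<\epsilon_1-\epsilon_0$,

$$\epsilon_0+\tau\text{ is feasible}\iff\Delta(S)\le\tau\,\bar\mu(S)\quad\forall S. \tag{4.1}$$

Define

$$\hat\tau=\max\{\Delta(S)/\mu(S):\Delta(S)>0\}\in(0,\infty],$$

where division by zero gives $\infty$. This number is found by at most $2M$ minimum cut computations. For each absolute slope $\mu$, remove all bounds whose absolute slope exceeds $\mu$, by setting them to $\pm\infty$. Maximize $\Delta(S)$, and divide the maximum by $\mu$ if it is positive. The largest quotient is $\hat\tau$.

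Return $\eta=\min\{\epsilon_0+\hat\tau,\epsilon_1\}$. It is feasible, by (4.1) or by the choice of $\epsilon_1$. It remains to show that $\eta/(2M)$ is infeasible. This is clear if $\eta/(2M)\le\epsilon_0$. Otherwise $\tau=\eta/(2M)-\epsilon_0$ is smaller than both $\epsilon_1-\epsilon_0$ and $\hat\tau/M$, so a set attaining $\hat\tau$ violates (4.1). □

### 4.2. The trial potential

Consider a strongly connected network with an interval $J_e=(\theta_e^-,\theta_e^+)$ for each arc, whose ends are $0$, $\infty$ or breakpoints of $e$. Assume that

$$\theta_e^-<z_e,\qquad\text{and}\qquad r_e(\pi)\in J_e\ \text{ for every balanced }\pi. \tag{4.2}$$

A breakpoint of $e$ that lies in $J_e$ is called *undecided*.

**Lemma 4.3.** *From the network and the intervals, one can compute in strongly polynomial time a potential $\hat\pi$ with the following property. Let $\pi^*$ be balanced and $\delta\ge1$. If every undecided breakpoint of every arc $e$ is within a factor $\delta$ of $r_e(\pi^*)$, then $D(\hat\pi,\pi^*)\le\delta^{2N-2}$.*

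*Proof.* Call an arc *rigid* if $\psi_e$ has a jump in $J_e$, and let $\theta_e$ be one such jump point. On every other arc, $\psi_e$ is continuous on $J_e$. Let $a_e-b_er$ be a steepest piece of $\psi_e$ in $J_e$. Then $a_e>0$. Indeed, if $b_e>0$, this follows from $\psi_e\ge0$. If $b_e=0$, then $\psi_e$ is constant on $J_e$, and the constant is positive because $\theta_e^-<z_e$.

Take a spanning forest of the undirected graph formed by $V$ and the rigid arcs, and call its trees *clusters*. No rigid arc joins two clusters. Define $\hat\pi$ by two sets of equations:

1. $\hat\pi_l=\theta_e\hat\pi_k$ for each arc $e=(k,l)$ of the forest.
2. The signed flow $a_e\hat\pi_k-b_e\hat\pi_l$ on the arcs between clusters is conserved at each cluster.

The first set determines $\hat\pi$ on each cluster up to one scale factor. The second set gives the stationary equations, in these scale factors, of a continuous-time Markov chain on the clusters. The term $a_e\hat\pi_k$ is a transition from the cluster of $k$ to that of $l$, and $b_e\hat\pi_l$ is a transition back. The chain is irreducible, because the network is strongly connected and $a_e>0$. So a positive solution exists, is unique up to scaling, and is found by Gaussian elimination.

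Now let $(\pi^*,f^*)$ and $\delta$ be as in the statement, and put $r_e^*=r_e(\pi^*)$. We claim that on every non-rigid arc

$$f_e^*=a_e\pi_k^*-\chi_e\,b_e\pi_l^*\qquad\text{for some }\chi_e\in[1/\delta,\delta]. \tag{4.3}$$

We have $f_e^*=\pi_k^*\psi_e(r_e^*)$. If $J_e$ contains no breakpoint, take $\chi_e=1$. Otherwise $b_e>0$, and the chosen piece has an end $\theta$ that is an undecided breakpoint. Because this piece is steepest,

$$\psi_e(r_e^*)=\psi_e(\theta)-b'(r_e^*-\theta)\qquad\text{for some }b'\in[0,b_e].$$

Hence $\psi_e(r_e^*)=a_e-b_er'$, where $r'=\theta+(b'/b_e)(r_e^*-\theta)$ lies between $\theta$ and $r_e^*$. Take $\chi_e=r'/r_e^*$. This proves (4.3).

Put $h=\pi^*/\hat\pi$. Suppose two consecutive values $\sigma>\sigma'$ of $h$ have ratio greater than $\delta^2$, and let $S=\{k:h_k\ge\sigma\}$. The values of $h$ at the ends of a forest arc are within a factor $\delta$, so $S$ is a union of clusters. With $e=(k,l)$ in all sums, define

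$$A(\pi)=\sum_{e\text{ leaves }S}a_e\pi_k+\sum_{e\text{ enters }S}b_e\pi_l,\qquad A'(\pi)=\sum_{e\text{ leaves }S}b_e\pi_l+\sum_{e\text{ enters }S}a_e\pi_k.$$

The form $A$ involves only nodes in $S$, and $A'$ only nodes outside $S$. Summing the cluster equations over $S$ gives $A(\hat\pi)=A'(\hat\pi)>0$. Therefore

$$A(\pi^*)\ge\sigma A(\hat\pi)>\delta^2\sigma'A'(\hat\pi)\ge\delta^2A'(\pi^*).$$

On the other hand, conservation of $f^*$ across $S$ and (4.3) give $A(\pi^*)/\delta\le\delta A'(\pi^*)$, a contradiction. So all consecutive ratios of $h$ are at most $\delta^2$. □

**Lemma 4.4.** *Under (4.2), a strongly polynomial algorithm finds either*

(i) *a balanced pair, without solving any linear market; or*

(ii) *an undecided breakpoint $\theta$ of an arc $e$, and one of the inequalities $r_e(\pi^*)<\theta$, $r_e(\pi^*)>\theta$ that holds for some balanced $\pi^*$. In this case it solves $\mathcal O(\log M)$ linear markets with $\mathcal O(MN+B)$ traders each.*

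*Proof.* Compute $\hat\pi$ and apply Lemma 4.2 to it. If $\hat\pi$ is balanced, we have (i). Otherwise we obtain $\eta$. Let $\pi^0=\hat\pi$ if $\eta<\frac12$, and let $\pi^0$ be the potential of Lemma 4.1 if $\eta=\frac12$. In both cases $\pi^0$ is $(1+2\eta)$-balanced. Put

$$\kappa=1+\frac{\eta}{32MN^2},$$

and let $t$ be the least integer with $2^t\ge64MN^2$. Then $\kappa^{2^t}\ge1+2\eta$, and $t=\mathcal O(\log M)$ since $N\le M$. Lemma 3.5 gives a $\kappa$-balanced potential $\pi$. By Lemma 3.1(c), some balanced $\pi^*$ has $D(\pi,\pi^*)\le\kappa^{2N}$.

Suppose that every undecided breakpoint of every arc $e$ were within a factor $\kappa^{2N}$ of $r_e(\pi)$. Lemma 4.3 with $\delta=\kappa^{4N}$ would give

$$D(\hat\pi,\pi^*)\le\kappa^{8N^2}\le\exp\Big(\frac{\eta}{4M}\Big)\le1+\frac{\eta}{2M}.$$

By Lemma 3.1(a), $\hat\pi$ would be $(1+\eta/(2M))$-balanced, contrary to the choice of $\eta$. Hence some undecided breakpoint $\theta$ satisfies $r_e(\pi)>\kappa^{2N}\theta$ or $r_e(\pi)<\kappa^{-2N}\theta$. The ratio $r_e(\pi^*)$ lies strictly on the same side of $\theta$, which gives (ii).

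It remains to bound the lengths of the numbers. The numbers $\hat\pi$, $\eta$, $\pi^0$ and $\kappa$ come from a constant number of strongly polynomial computations on the network data, so they have polynomial length. By Lemma 3.5, every grid point is $z_e$ or $\min\{r_e(\pi^0),z_e\}\kappa^\nu$ with $|\nu|=\mathcal O(MN^3)$. Thus the data of all $t$ linear markets have polynomial length, and so do their solutions. □

### 4.3. Computing an exact equilibrium

**Lemma 4.5.** *If a piecewise linear network has a balanced pair, one can be computed in strongly polynomial time. The algorithm solves $\mathcal O(B\log M)$ linear markets with $\mathcal O(MN+B)$ traders each.*

*Proof.* For the analysis, fix a balanced pair $(\pi^*,f^*)$ and put $\rho_e=\min\{r_e(\pi^*),z_e\}$. The algorithm maintains a set $E'\subseteq E$ and intervals $J_e$ such that

$$f_e^*=0\quad(e\notin E'),\qquad \rho_e\in J_e\quad(e\in E'). \tag{4.4}$$

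Initially $E'=E$ and $J_e=(0,\infty)$.

An iteration first deletes from $E'$ the arcs that join different strong components of $(V,E')$. The circulation $f^*$ vanishes on them, so (4.4) is preserved.

On each strong component, $(\pi^*,f^*)$ restricts to a balanced pair, so the numbers $\rho_e$ are also the truncated ratios of the component. This implies (4.2). Indeed, $\theta_e^-<\rho_e\le z_e$, and every balanced $\pi$ of the component has $r_e(\pi)\ge\rho_e>\theta_e^-$. If $\theta_e^+$ is finite, then $\rho_e<\theta_e^+\le z_e$, and so $r_e(\pi)=\rho_e<\theta_e^+$.

Apply Lemma 4.4 to the components with at least two nodes, one at a time. If outcome (ii) occurs, it gives an arc $e$, a breakpoint $\theta$, and an inequality valid for some balanced $\pi$ of that component. Make one of the following changes and start the next iteration.

- If $r_e(\pi)<\theta$, then $\rho_e<\theta$. Set $\theta_e^+=\theta$.
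- If $r_e(\pi)>\theta$ and $\theta<z_e$, then $\rho_e>\theta$. Set $\theta_e^-=\theta$.
- If $r_e(\pi)>\theta=z_e$, delete $e$ from $E'$. Here $f_e^*=0$, since otherwise Corollary 3.1 would give $r_e(\pi)=r_e(\pi^*)\le z_e$.

Each change preserves (4.4) and removes an undecided breakpoint. So within $B+1$ iterations, outcome (i) occurs in every component. Putting $\pi_k=1$ on isolated nodes, we obtain a balanced pair $(\pi,f)$ of $(V,E')$. Only $E'$ and the intervals pass from one iteration to the next, so the lengths of the numbers do not accumulate.

Finally we restore the deleted arcs. Extend $f$ by zero to $E$, and consider the following system in a potential $\pi'$:

$$r_e(\pi')=r_e(\pi)\ \text{ if }f_e>0,\qquad r_e(\pi')\ge z_e\ \text{ if }f_e=0. \tag{4.5}$$

The potential $\pi^*$ solves it. For $e\in E'$ this follows from Corollary 3.1 applied to $(V,E')$, and for $e\notin E'$ it follows from $f_e^*=0$. The constraints (4.5) are difference constraints in $\log\pi'$. The Bellman-Ford algorithm, with products in place of sums, therefore finds a solution $\pi'$ in strongly polynomial time.

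The quotient $\pi'/\pi$ is constant on each connected component of the support of $f$. Hence $f'_e=f_e\pi'_k/\pi_k$, for $e=(k,l)$, is a circulation. By (4.5), the pair $(\pi',f')$ is balanced in $(V,E)$. □

**Theorem 4.1.** *Consider an Arrow-Debreu market with separable piecewise logarithmic utilities and rational data. Let $K$ be the total number of utility pieces plus the number of positive endowments $w_{ij}$. A strongly polynomial algorithm decides whether an equilibrium exists and, if so, computes exact rational equilibrium prices and allocations. It solves $\mathcal O(K\log K)$ linear exchange markets with $\mathcal O(K(m+n))$ traders each, and performs $\mathrm{poly}(K)$ further operations.*

*Proof.* By Lemma 2.1, the market network is piecewise linear, with $N=m+n$, $M\le K$ and $B\le2K$. Its data are obtained from the input by $\mathcal O(K)$ arithmetic operations and comparisons. Lemma 3.3(b) decides existence. Lemma 4.5 gives a balanced pair, and Lemma 2.1 converts it into an equilibrium. □

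**Corollary 4.1.** *Every Fisher market and every mixed market with separable piecewise logarithmic utilities and rational data has a rational equilibrium, and one can be computed in strongly polynomial time. In particular, for the utilities $\sum_j a_{ij}\log(x_{ij}+b_{ij})$, with or without a linear or logarithmic term for retained money, the number of operations is polynomial in $m$ and $n$ alone.*

*Proof.* The market network of the exchange market in Section 2.1 is strongly connected. Money has an arc to every consumer, each consumer wants some good or money, every good is wanted by a consumer, and every good leads through the producer back to money. So an equilibrium exists by Lemma 3.3(a), and Theorem 4.1 computes one. □
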